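\documentclass[12pt,a4paper]{amsproc}

\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\1{\mathbf{1}}
\def\ve{\varepsilon}
\def\vt{\vartheta}
\def\cF{\mathcal{F}}
\def\cP{\mathcal{P}}
\def\cL{\mathcal{L}}
\def\tF{\tilde F}
\def\hp{\hat p}

\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title[Minimax rates in the location--scale cure model]
{Minimax rates for the error distribution in the location--scale
mixture cure model with rough censoring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how accurately the error distribution function of the
nonparametric location--scale mixture cure model can be estimated when
follow--up is sufficient but the censoring law need not be smooth in
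the $d$--dimensional covariate. The error density is smooth and
compactly supported, and the cure, location and scale functions are
H\"older of order $\beta$. If $d\le2$ or $\beta\le1$, we show that the
minimax risk in supremum norm has the exact order
$\max\{n^{-1/2},n^{-4\beta/(2\beta+3d)}\}$. The exponent counts the
unknown functions: it becomes $3\beta/(2\beta+2d)$ when the scale is
fixed at one, and $2\beta/(2\beta+d)$ when the location is also fixed
at zero. The upper bounds are attained with determinants built from
four, three or two neighbouring observations. The lower bounds hold
for all $\beta$ and $d$, even with uniform covariates and arbitrarily
light censoring of the uncured subjects.
\end{abstract}

\maketitle

\section{Introduction}
\label{intro}

In many clinical studies some of the patients will never relapse, and
their records look the same as those of patients whose relapse is
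hidden by censoring. The mixture cure model, which goes back to Boag
(1949), treats the two groups as separate populations. The response
$Y$ is infinite for a cured subject and equals a finite variable $Y_u$
otherwise. One observes $n$ independent copies of $(X,Z,\delta)$,
where $X\in[0,1]^d$ is a covariate, $Z=Y\wedge C$, $\delta=\1[Y\le C]$,
and the censoring variable $C$ is independent of $Y$ given $X$. Chown,
Heuchenne and Van Keilegom (2018) introduced the version in which
$Y_u=m(X)+s(X)\ve$, with an error $\ve$ that is independent of $X$ and
has distribution function $F$. With $\pi=1-p$ the conditional
probability of cure, this means
\begin{equation}\label{model}
Q(y\,|\,x):=P(Y\le y\,|\,X=x)=p(x)\,F\Big(\frac{y-m(x)}{s(x)}\Big),
\qquad y\in\R.
\end{equation}

For $d=1$, Chown et al.\ (2018) construct a root-$n$ consistent
estimator of $F$. They assume that the conditional law of $(Z,\delta)$
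is twice differentiable in $x$, which restricts $\pi$, $m$ and $s$ and
also the censoring law. The last of these reflects how a study was run
and may change abruptly with $x$. Since hazards can be estimated
without modelling it, it is natural to drop this restriction and to
ask what accuracy is then possible for a given smoothness of $\pi$,
$m$ and $s$.

Suppose these functions are H\"older of order $\beta$, the error
density is smooth and compactly supported, the covariate density is
bounded above and below, and follow--up is sufficient. We prove that,
if $d\le2$ or $\beta\le1$, the minimax rate for $F$ is
\begin{equation}\label{rate}
\rho_{n,q}=\max\big\{n^{-1/2},\;n^{-(q+1)\beta/(2\beta+qd)}\big\},
\end{equation}
with no logarithmic factor. Here $q=3$ in the full model, $q=2$ if
$s\equiv1$, and $q=1$ if also $m\equiv0$. The lower bound holds for all
$\beta$ and $d$. The exponent has a simple interpretation. A rough
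censoring law can conceal a change of $F$ from any $q$ subjects with
nearly equal covariates, but not from $q+1$ of them. When
$nh^d\le1$, about $n^{q+1}h^{qd}$ cubes of side $h$ contain $q+1$
subjects, and \eqref{rate} balances the resulting standard deviation
against a bias $h^\beta$.

Earlier work on this model and its relatives concerns particular
estimators. Van Keilegom and Akritas (1999) estimate $F$ under
censoring without cure. Xu and Peng (2014) and L\'opez-Cheda et al.\
(2017) estimate $\pi$ with the local estimator of Beran (1981), and Van
Keilegom and Parsa (2024) treat a cure model with logistic incidence
and a linear location. We know of no published minimax lower bound for
$F$ in \eqref{model}.

The closest lower bounds concern functionals of uncensored data.
Robins et al.\ (2008, 2009) show that, for a mean with missing
responses and two nuisance functions of smoothness $\beta$ and
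$\beta'$, the critical rate is
$n^{-2(\beta+\beta')/(2\beta+2\beta'+d)}$. Setting $\beta'=0$ for the
censoring suggests $\rho_{n,1}$, and our result shows that this is too
optimistic in \eqref{model} when $\beta<d/2$. Shen et al.\ (2020)
obtain the rate $n^{-4\beta/(4\beta+1)}$, $\beta<1/4$, for the error
variance in univariate regression from close pairs of covariates, and
Aronow and Lopatto (2026) find the exponent for smoother regression
functions under a rough design. We borrow from Robins et al.\ and Shen
et al.\ the use of sparsely occupied cubes and of priors with matching
moments. The elimination of local parameters by an exact algebraic
identity is in the spirit of differencing in panel data; see Bonhomme
(2012).

Our lower bound needs three further ingredients. The moments to be
matched are functions of $q$ continuous times, and we construct a
random censoring law that can produce the required functions at
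bounded cost. We then show that the cure, location and scale scores of
a beta error law form a Chebyshev system. Finally, we remove the
nonlinear terms of the model one degree at a time, using overlapping
perturbations so that the design can stay uniform.

Section \ref{estimates} defines the estimator and Section \ref{results}
states the two bounds. Section \ref{applications} discusses their
consequences and limitations. All proofs are in Section
\ref{appendix}.

\section{Estimation of the error distribution}
\label{estimates}

We identify $m$ and $s$ by $L$--functionals, as Chown et al.\ (2018)
do. Fix a bounded probability density $J$ on $[0,1]$ that vanishes on
$[0,p_l]$ for some $p_l>0$, and put
\[
T(F)=\int_0^1F^{-1}(u)J(u)\,du,\qquad
V^2(F)=\int_0^1\{F^{-1}(u)-T(F)\}^2J(u)\,du .
\]
For constants $\beta>0$ and $L>2$ we make the following assumptions.
\begin{enumerate}[label=\textnormal{(A\arabic*)}]
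\item\label{AF} $F$ belongs to the class $\cF$ of distribution
functions with $T(F)=0$ and $V(F)=1$ whose density $f$ vanishes outside
$I=[-L,L]$ and has an $L$--Lipschitz derivative on $\R$.
\item\label{Atheta} $\theta=(p,m,s)$ takes values in
$\Theta=[1/L,1-1/L]\times[-L,L]\times[1/L,L]$, and each component has
H\"older norm of order $\beta$ at most $L$.
\item\label{AX} $X$ has a density on $[0,1]^d$ with values in
$[1/L,L]$.
\item\label{AC} $P(C>\tau\,|\,X=x)\ge1/L$ for all $x$, where
$\tau=L+L^2$.
\end{enumerate}
Since $|Y_u|\le\tau$, \ref{AC} says that follow--up is sufficient. It
is the only condition on the censoring law. Write $\cP_3$ for the set
of models satisfying \ref{AF}--\ref{AC}, $\cP_2$ for the subset with
$s\equiv1$, and $\cP_1$ for the subset with $s\equiv1$ and $m\equiv0$.

Suppose that $q\ge1$ of the functions $p,m,s$ are unknown and the
others are known, and that $d\le2$ or $\beta\le1$. If $\beta>d/2$ we
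construct the estimator with $d/2$ in place of $\beta$. We can
therefore assume $\beta\le\min(1,d/2)$. Write $\|\cdot\|$ for the
supremum norm and $Q_{H,\vt}(y)=\vt_1H((y-\vt_2)/\vt_3)$.

The first half of the sample provides pilot estimators. Divide
$[0,1]^d$ into \emph{large} cubes of side
$1/\lceil n^{1/(2\beta+d)}\rceil$. For a large cube $b$, let
$\hat\Lambda_b$ be the Nelson--Aalen estimator based on the
observations in $b$, and let $(\check F_b,\hat\vt_b)$ minimize
\[
\sup_{|y|\le\tau}\big|1-e^{-\hat\Lambda_b(y)}-Q_{H,\vt}(y)\big|,
\qquad (H,\vt)\in\cF\times\Theta .
\]
Put $\check F=\check F_b$ for one fixed $b$.

Next divide $[0,1]^d$ into \emph{small} cubes of side
$h=1/\lceil n^{(q+1)/(2\beta+qd)}\rceil$. For a small cube $c$ with
centre $x_c\in b$, let $\hat\theta_c=(\hp_c,\hat m_c,\hat s_c)$ be
$\hat\vt_b$ with each known component replaced by its true value at
$x_c$. Retain the $N$ small cubes that contain at least $q+1$
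observations from the second half of the sample. Label the first $q+1$
of these by $i=0,\dots,q$, and put
$e_{ci}=(Z_{ci}-\hat m_c)/\hat s_c$. For functions $\psi$ and $D$ on
$I$ define
\[
\mu_{ci}(\psi,D)=\delta_{ci}\1[e_{ci}\in I]\psi(e_{ci})D(e_{ci})
+\int_I\1[e_{ci}\ge t]\psi(t)D'(t)\,dt .
\]
Whatever the censoring law, this has mean close to zero when $D$ is the
survival function at $x_c$ on the scale of the residuals. To first
order, that survival function is a linear combination of $1/\hp_c-F$,
$F$, $f$ and $tf(t)$. A determinant detects this linear dependence
without estimating its coefficients.

For $H\in\cF$, let $D_1^H,\dots,D_q^H$ be those of the functions $H$,
$H'$, $tH'(t)$ that correspond to the unknown ones among $p$, $m$, $s$.
Put
\[
A_c^HD=D'+\frac{\hp_cH'}{1-\hp_cH}\,D,\qquad
G_u(t)=L+\min(t,u),\quad u,t\in I,
\]
with the convention $G_u'(t)=\1[t\le u]$. For $u\in I$ and
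$H,\tF\in\cF$ define
\begin{equation}\label{det}
U_c(u,H,\tF)=\det\big[\mu_{ci}(\psi_i,D_j)\big]_{i,j=0}^q,
\end{equation}
where $\psi_0=A_c^HG_u$, $D_0=1/\hp_c-\tF$, and $\psi_j=A_c^HD_j^H$,
$D_j=D_j^{\tF}$ for $j\ge1$. Each row uses a different subject. Let
$\bar U=N^{-1}\sum_cU_c$, the sum being over the retained cubes. Our
estimator $\hat F$ minimizes
\[
S(\tF)=\sup_{u\in I,\,H\in\cF}|\bar U(u,H,\tF)|
\quad\text{over}\quad
\{\tF\in\cF:\|\tF-\check F\|\le1/\log n\}.
\]
If $N=0$ we set $\hat F=\check F$. The class $\cF$ is compact in
$C^2(I)$ and the criteria are continuous, so all minimizers exist and
can be chosen measurably.

\subsection{Minimax results for the error distribution}
\label{results}

The first result limits the accuracy of every estimator.

\begin{theorem}[{\sc lower bound}]\label{thmLower}
Let $\beta>0$, $d\ge1$ and $q\in\{1,2,3\}$. There is an $L_0$,
depending only on $\beta$, $d$ and $J$, such that for $L\ge L_0$
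\[
\liminf_{n\to\infty}\;\rho_{n,q}^{-1}\,\inf_{F_n}\,\sup_{\cP_q}
E\|F_n-F\|>0,
\]
where the infimum is over all estimators. For any fixed
$\kappa\in(0,1/2]$, this remains true when the supremum is restricted
to models in which $X$ is uniform, $C$ is continuous given $X$, and
$P(C\le\tau\,|\,X)\le\kappa$.
\end{theorem}

The second result shows that $\hat F$ reaches this limit.

\begin{theorem}[{\sc upper bound}]\label{thmUpper}
Let $d\le2$ or $\beta\le1$. Suppose any $q\ge1$ of the functions
$p,m,s$ are unknown and the others are known. Then
\[
E\|\hat F-F\|=O(\rho_{n,q}),
\]
uniformly over the models satisfying \ref{AF}--\ref{AC}. In particular,
for $L\ge L_0$ the minimax risk over $\cP_q$ has the exact order
$\rho_{n,q}$.
\end{theorem}

\section{Consequences of the two bounds}
\label{applications}

Throughout this section $L\ge L_0$. With one covariate, the setting of
Chown et al.\ (2018), the theorems give the rate for every $\beta$.
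Root-$n$ estimation over $\cP_3$ is possible if and only if
$\beta\ge1/2$, and otherwise the rate is $n^{-4\beta/(2\beta+3)}$. For
twice differentiable $\pi$, $m$ and $s$, Theorem \ref{thmLower} gives
the lower bound $n^{-8/(4+3d)}$, which excludes the root-$n$ rate as
soon as $d\ge5$.

When $\beta<d/2$ the exponent in \eqref{rate} is strictly decreasing in
$q$; see Table \ref{tab}. Theorem \ref{thmUpper} also applies with
$q=2$ when $\pi$ is known and $m$ and $s$ are not. Hence, for
$\beta\le1$ and $\beta<d/2$, not knowing the cure probability costs a
power of $n$ in the estimation of $F$, even though $\pi$ is as smooth
as the two functions that are unknown already.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
unknown functions & exponent & $d=1,\ \beta=1/4$ & $d=3,\ \beta=1$\\
\hline
$\pi$ & $2\beta/(2\beta+d)$ & $1/3$ & $2/5$\\
$\pi,m$ & $3\beta/(2\beta+2d)$ & $3/10$ & $3/8$\\
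$\pi,m,s$ & $4\beta/(2\beta+3d)$ & $2/7$ & $4/11$\\
\hline
\end{tabular}
\vspace{1ex}
\caption{Minimax exponents for $F$ when $\beta\le\min(1,d/2)$.}
\label{tab}
\end{table}

\begin{remark}[{\sc scope of the results}]
Our assumptions and those of Chown et al.\ (2018) are not nested. They
allow an unbounded left tail and require the density of the uncensored
responses to be positive at its right endpoint, whereas in \ref{AF} the
density vanishes smoothly at both ends. Their censoring law is smooth
in $x$, so Theorem \ref{thmLower} does not conflict with their limit
theorem. The estimator $\hat F$ uses $\beta$ and $L$ and serves to
establish the rate; we give neither a limit law nor a fast algorithm
for it. When both $d\ge3$ and $\beta>1$, we do not claim that the lower
bound is sharp.
\end{remark}

\section{Appendix}
\label{appendix}

We write $a\lesssim b$ or $a=O(b)$ when the implied constant does not
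depend on $n$, on the data or on the particular model in the class, and
we take $n$ large. Notation introduced within one of the two
subsections is local to it.

\subsection{The lower bound}

Write $\|\cdot\|_{(k)}$ for the $C^k$ norm on $[-1,1]$ or $[-1,1]^q$. A
function of $t=(t_1,\dots,t_q)$ is called symmetric if it is invariant
under permutations of the coordinates. We begin with a random survival
function whose $q$-th moment can be multiplied by any smooth symmetric
function through a bounded reweighting.

\begin{lemma}[{\sc a random censoring factor}]\label{lemFactor}
Let $0<b\le1/(4q)$. There is a random Lipschitz function $r>0$ on
$[-1,1]$, with $r(-1)=1$ and $0\le-r'/r\le2qb$, that has the following
property. For each symmetric $\alpha\in C^{2q}([-1,1]^q)$ there is a
random variable $\cL\alpha$, linear in $\alpha$, such that
$|\cL\alpha|\lesssim\|\alpha\|_{(2q)}$ and
\[
E\Big[\cL\alpha\prod_{i=1}^qr(t_i)\Big]
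=\alpha(t)\,E\prod_{i=1}^qr(t_i),\qquad t\in[-1,1]^q .
\]
\end{lemma}

\begin{proof}
Let $\varrho$ be the law with an atom $1/3$ at $-1$ and density $1/3$
on $(-1,1)$. Take independent variables $\zeta_1,\dots,\zeta_q$ with law
$\varrho$ and $\xi_1,\dots,\xi_q$ uniform on $[-b,0]$. Put $\xi_0=1$,
$k_0\equiv1$, $k_j(y)=(y-\zeta_j)_+$ and $r=\sum_{j=0}^q\xi_jk_j$. Then
$r\ge1/2$ and $0\le-r'\le qb$. For $\mathbf j\in\{0,\dots,q\}^q$ put
$\xi_{\mathbf j}=\prod_i\xi_{j_i}$ and
$k_{\mathbf j}(t)=\prod_ik_{j_i}(t_i)$, so that
\begin{equation}\label{expand}
\prod_ir(t_i)=\sum_{\mathbf j}\xi_{\mathbf j}k_{\mathbf j}(t).
\end{equation}
For a function $\alpha$ of one variable and $y,\zeta\in[-1,1]$,
Taylor's formula gives
\begin{align*}
\alpha(y)&=\alpha(-1)+\alpha'(-1)(y+1)_+
+\int_{-1}^1\alpha''(v)(y-v)_+\,dv,\\
\alpha(y)(y-\zeta)_+&=\alpha(\zeta)(y-\zeta)_+
+\int_\zeta^1\{\alpha''(v)(v-\zeta)+2\alpha'(v)\}(y-v)_+\,dv .
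\end{align*}
Thus $\alpha(y)k_j(y)$ is a multiple of $k_j(y)$ plus the expectation
of a multiple of $(y-\zeta')_+$, where $\zeta'$ is a new independent
variable with law $\varrho$. The multipliers do not depend on $y$ and
are bounded combinations of values of $\alpha,\alpha',\alpha''$.

Apply this to each coordinate of $\alpha(t)Ek_{\mathbf j}(t)$. Every
resulting term is the expectation of a multiplier times a product of
$q$ factors, and this product involves at most $q$ of the independent
variables with law $\varrho$. Integrate out the other variables and
relabel. By \eqref{expand} we obtain
\begin{equation}\label{module}
\alpha(t)\,E\prod_ir(t_i)
=\sum_{\mathbf j}E\big[w_{\mathbf j}(\zeta)k_{\mathbf j}(t)\big],
\qquad |w_{\mathbf j}|\lesssim\|\alpha\|_{(2q)},
\end{equation}
where $\zeta=(\zeta_1,\dots,\zeta_q)$ and $w_{\mathbf j}$ is linear in
$\alpha$.

The left side of \eqref{module} is symmetric, so we may replace
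$k_{\mathbf j}$ by its average $\bar k_{\mathbf j}$ over permutations
of $t$. Up to a constant factor, $\bar k_{\mathbf j}(t)$ is the
coefficient of the monomial $\xi_{\mathbf j}$ in \eqref{expand}.
Distinct monomials are linearly independent in $L_2([-b,0]^q)$. A dual
basis therefore gives polynomials $P_{\mathbf j}$ with
$E[P_{\mathbf j}(\xi)\prod_ir(t_i)\,|\,\zeta]=\bar k_{\mathbf j}(t)$.
Take $\cL\alpha=\sum_{\mathbf j}w_{\mathbf j}(\zeta)P_{\mathbf j}(\xi)$.
\end{proof}

Let $\mathsf W_0$ be the law of $(z,r)$, where $z$ is uniform on
$[-1,1]^q$ and independent of the variables in Lemma \ref{lemFactor}.
Dependence between $z$ and $r$ can cancel a shift of $z$ that varies
with $t$.

\begin{lemma}\label{lemShift}
For each integer $\ell\ge1$ there is an $\alpha_0>0$ with the following
property. If $\alpha:[-1,1]^q\to\R^q$ is symmetric and
$\|\alpha\|_{(2q)}\le\alpha_0$, there is a law
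$\mathsf W_\alpha\ll\mathsf W_0$, measurable in $\alpha$ and with the
same marginal law of $r$, such that
\begin{equation}\label{shift}
E_{\mathsf W_\alpha}\Big[P(z+\alpha(t))\prod_ir(t_i)\Big]
=E_{\mathsf W_0}\Big[P(z)\prod_ir(t_i)\Big]
\end{equation}
for all $t\in[-1,1]^q$ and all polynomials $P$ of degree at most
$q\ell$.
\end{lemma}

\begin{proof}
Let $e_0=1,e_1,e_2,\dots$ be an orthonormal basis of these polynomials
for the uniform law, and put $\alpha_k(t)=Ee_k(z-\alpha(t))$ for
$k\ge1$. This is a polynomial in $\alpha(t)$ without constant term. It
is therefore symmetric, and $\|\alpha_k\|_{(2q)}\lesssim\alpha_0$ if
$\alpha_0\le1$. For small $\alpha_0$,
$1+\sum_{k\ge1}e_k(z)\cL\alpha_k$ is positive and integrates to one
over $z$. Let $\mathsf W_\alpha$ be the law of $(z,r)$ under this
density. Lemma \ref{lemFactor} gives
\[
E_{\mathsf W_\alpha}\Big[\tilde P(z)\prod_ir(t_i)\Big]
=E_{\mathsf W_0}\big[\tilde P(z-\alpha(t))\big]\,
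E_{\mathsf W_0}\prod_ir(t_i)
\]
for $\tilde P=e_k$, and hence for all $\tilde P$ of degree at most
$q\ell$. Take $\tilde P=P(\cdot+\alpha(t))$.
\end{proof}

We now choose the error laws. Let $\ell\ge4$ be even and let
$f_0(y)=c_\ell(1-y^2)_+^\ell$ be a probability density. Fix a smooth
$\varphi\not\equiv0$ with compact support in $(-1,F_0^{-1}(p_l))$ and
$\int\varphi f_0=0$. For small $w$, let $F_w$ have density
$f_0(1+w\varphi)$. Its quantiles of order at least $p_l$ do not depend
on $w$, so
\begin{equation}\label{separation}
T(F_w)=T(F_0),\qquad V(F_w)=V(F_0),\qquad \|F_w-F_0\|\asymp|w| .
\end{equation}
We standardize these laws at the end of the proof. With
$y'=(y-\vt_2)/\vt_3$, the hazard of $Q_{F_w,\vt}$ at $y$ is zero if
$|y'|>1$, and otherwise it is the $\ell$-th power of
\[
g(\vt,w;y)=(1-y'^2)\bigg[\frac{c_\ell\,\vt_1\{1+w\varphi(y')\}}
{\vt_3\{1-\vt_1F_w(y')\}}\bigg]^{1/\ell}.
\]
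In this formula we continue $F_w$ as a polynomial beyond $\pm1$. Then
$g$ is infinitely differentiable for $y\in[-1,1]$ and $(\vt,w)$ near
$(\vt^0,0)$, where $\vt^0=(1/2,0,1)$. Put $g_0=g(\vt^0,0;\cdot)$, and
let $\phi:[-1,1]\to\R^q$ be the gradient of $g$ in
$(\vt_1,\dots,\vt_q)$ at $(\vt^0,0)$. Note that
$\partial_wg(\vt^0,0;\cdot)$ has compact support in $(-1,1)$.

\begin{lemma}[{\sc interpolation by the scores}]\label{lemInterp}
Let $0<\sigma<1$ and let $\Delta$ be smooth and vanish outside
$[-1+\sigma,1-\sigma]$. There is a symmetric
$\alpha:[-1,1]^q\to\R^q$, linear in $\Delta$, such that
\[
\phi(t_i)^\top\alpha(t)=\Delta(t_i),\quad i=1,\dots,q,
\qquad \|\alpha\|_{(2q)}\lesssim\sigma^{-7}\|\Delta\|_{(9)} .
\]
\end{lemma}

\begin{proof}
Put $S=1-F_0/2$, $u=Sf_0'/f_0+f_0/2$ and $v=S+yu$ on $(-1,1)$. The
derivatives of the logarithm of the hazard in $\vt$ at $(\vt^0,0)$ are
$2/S$, $-u/S$ and $-v/S$. Up to nonzero constants and a common factor
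that is smooth and positive on $[-1,1]$, the components of $\phi$ are
therefore the first $q$ components of $(1-y^2)(1,u,v)$. Direct
calculation gives
\begin{equation}\label{uv}
u'=-2\ell S\,\frac{1+y^2}{(1-y^2)^2},\qquad
v'=-2\ell S\,\frac{2y}{(1-y^2)^2}.
\end{equation}
Let $\Phi(t)$ be the matrix whose $i$-th row is the divided difference
$\phi[t_1,\dots,t_i]^\top$. It is smooth on $[-1,1]^q$, and for
distinct nodes
$\det\Phi=\det[\phi_j(t_i)]/\prod_{i<j}(t_j-t_i)$. We claim that
\begin{equation}\label{detbound}
|\det\Phi(t)|\gtrsim\sigma\qquad\text{if }\min_i|t_i|<1-\sigma/2 .
\end{equation}
For $q=1$ we have $|\det\Phi|\asymp1-t_1^2$. For $q=2$, \eqref{uv}
shows that $-u'$ is comparable to the derivative of $y/(1-y^2)$. Hence
\[
|\det\Phi|\asymp(1-t_1^2)(1-t_2^2)\,|u[t_1,t_2]|\asymp1+t_1t_2,
\]
first for interior nodes and then by continuity. This gives
\eqref{detbound} in both cases.

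For $q=3$ we show that $\det\Phi$ has no zero on the closed cube. It
suffices that $\Gamma=(1-y^2)G$, with $G=c_1+c_2u+c_3v$ and
$(c_1,c_2,c_3)\ne0$, has at most two zeros in $[-1,1]$, counted with
multiplicity. We have
\[
G'=-2\ell S\,\frac{c_2(1+y^2)+2c_3y}{(1-y^2)^2},\qquad
\Gamma(\pm1)=\mp2\ell S(\pm1)(c_2\pm c_3).
\]
If $c_2=c_3=0$, there are exactly two simple zeros. If
$|c_2|\ne|c_3|$, then $\Gamma(\pm1)\ne0$. The polynomial in the
numerator of $G'$ is either a multiple of $y$ or has two roots with
product one. It has at most one zero in $(-1,1)$, counted with
multiplicity, and Rolle's theorem applies. If $c_3=\mp c_2\ne0$, then
$G'=-2\ell c_2S/(1\pm y)^2$. So $G$ extends smoothly to the endpoint
$\pm1$ with a nonvanishing derivative and has at most one zero, which
is simple. The factor $1-y^2$ adds one zero at $\pm1$, and
$\Gamma(\mp1)\ne0$. This proves \eqref{detbound}.

Define
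$\alpha=\Phi^{-1}(\Delta[t_1],\dots,\Delta[t_1,\dots,t_q])^\top$ where
$\min_i|t_i|<1-\sigma/2$, and $\alpha=0$ where $\min_i|t_i|>1-\sigma$.
The definitions agree on the overlap, and the interpolation equations
hold by Newton's formula. Their solution is unique for distinct
interior nodes, so $\alpha$ is symmetric by continuity. Cramer's rule
and \eqref{detbound} give
$\|\alpha\|_{(2q)}\lesssim\sigma^{-2q-1}\|\Delta\|_{(3q)}$, and $q\le3$.
\end{proof}

\begin{proof}[{\sc Proof of Theorem \ref{thmLower}}]
Let $X$ be uniform. We construct two priors, indexed by
$\iota\in\{0,1\}$, on models with
$Q(\cdot\,|\,x)=Q_{F_{\iota\eta},\vt(x)}$. Assume first that
$\beta\le d/2$, and put
\[
h=n^{-(q+1)/(2\beta+qd)},\qquad \eta=\eta_0h^\beta,\qquad
\sigma=n^{-2/\ell}.
\]
Fix an integer $K\ge2$ with $nh^{\beta K}\to0$. We choose $\ell$ in
Step 1, and the small constant $\eta_0\in(0,1)$ last. No implied
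constant depends on $\eta_0$.

\smallskip
\emph{Step 1: the cure, location and scale functions.}
Let $\psi_j(x)=\psi(x/h-j)$, $j\in\mathbb Z^d$, be a smooth partition
of unity with $\psi\ge0$ supported in $[-1,1]^d$. For a multi-index
$\nu=(\nu_j)$ of degree $|\nu|=\sum_j\nu_j$, put
$\psi^\nu=\prod_j\psi_j^{\nu_j}$ and
$D_\nu=\{x\in[0,1]^d:\psi^\nu(x)>0\}$. We use only the $\nu$ with
$1\le|\nu|\le K$ and $D_\nu\ne\emptyset$. There are $O(h^{-d})$ of
them. Each $D_\nu$ has volume $O(h^d)$ and meets a bounded number of
the others. We can therefore split the indices into $M$ classes, with
$M$ independent of $n$, such that within a class the degrees are equal
and the sets $D_\nu$ are disjoint. Apply Lemmas \ref{lemFactor} and
\ref{lemShift} with $b=\kappa_0/(2qM)$, where $\kappa_0=\kappa/6$.

For numbers $1\le B_1\le\dots\le B_K$ and vectors $z_\nu\in[-1,1]^q$,
completed by zeros to vectors in $\R^3$, set
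\[
\vt(x)=\vt^0+\sum_\nu B_{|\nu|}\eta^{|\nu|}\psi^\nu(x)z_\nu .
\]
Write $\iota\eta=\iota\sum_j\eta\psi_j(x)$, expand $g$ to order $K$,
and collect monomials in the quantities $\eta\psi_j(x)$. Provided
$B_K\eta\to0$, this gives, uniformly in $x$ and $|y|\le1$,
\begin{equation}\label{taylor}
g(\vt(x),\iota\eta;y)=g_0(y)+\sum_\nu\eta^{|\nu|}\psi^\nu(x)
\big\{B_{|\nu|}\phi(y)^\top z_\nu+\Delta_\nu(y)\big\}
+O\big((B_K\eta)^{K+1}\big).
\end{equation}
The functions $\Delta_\nu$ do not depend on $x$. In degree one,
$\Delta_\nu=\iota\,\partial_wg(\vt^0,0;\cdot)$. In degree $k\ge2$,
$\Delta_\nu$ depends only on $\iota$ and on the $z_{\nu'}$ of lower
degree, and $\|\Delta_\nu\|_{(9)}\lesssim B_{k-1}^k$.

Let $0\le\chi\le1$ be smooth, equal to one for $|y|\le1-2\sigma$ and to
zero for $|y|\ge1-\sigma$, with $\|\chi\|_{(9)}\lesssim\sigma^{-9}$.
Let $\alpha_\nu$ interpolate $\chi\Delta_\nu$ as in Lemma
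\ref{lemInterp}. In degree one, $\chi\Delta_\nu=\Delta_\nu$ has a fixed
compact support, so $\|\alpha_\nu\|_{(2q)}\lesssim1$. In degree
$k\ge2$, $\|\alpha_\nu\|_{(2q)}\lesssim\sigma^{-16}B_{k-1}^k$. Take
\[
B_1=B,\qquad B_k=B\sigma^{-16}B_{k-1}^k,
\]
with a constant $B$ so large that
$\|\alpha_\nu/B_{|\nu|}\|_{(2q)}\le\alpha_0$ for both values of
$\iota$. Then $B_K^{K+1}\lesssim\sigma^{-K'}$, where the exponent
$K'\ge1$ depends only on $K$. Choose $\ell$ so large that
$n^{2K'/\ell}h^\beta\to0$. It follows that
\begin{equation}\label{orders}
B_K^{K+1}\eta\to0,\qquad \eta=o(\sigma),\qquad
B_k\eta^k=o(\eta)\quad(k\ge2).
\end{equation}
In particular, $\vt-\vt^0$ has supremum norm $O(\eta)$ and H\"older
norm $O(\eta h^{-\beta})=O(\eta_0)$.

The prior draws pairs $(z_\nu,r_\nu)$ in order of increasing degree.
Given those of lower degree, the pairs of degree $k$ are independent
with laws $\mathsf W_{\alpha_\nu/B_k}$.

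\smallskip
\emph{Step 2: the censoring law.}
Define an auxiliary hazard, equal to zero outside $[-1,1]$, by
\begin{equation}\label{aux}
\lambda^*(y\,|\,x)=\Big[g_0(y)+\sum_\nu\eta^{|\nu|}\psi^\nu(x)
\big\{B_{|\nu|}\phi(y)^\top z_\nu+\chi(y)\Delta_\nu(y)\big\}\Big]^\ell .
\end{equation}
It is nonnegative because $\ell$ is even, and the expression in square
brackets is $g_0+O(\eta)$. On $[-1,1]$ give $C$ the conditional hazard
\begin{equation}\label{cens}
\lambda_C(y\,|\,x)=\kappa_0+g_0^\ell(y)-\lambda^*(y\,|\,x)
-\sum_{\nu:\,x\in D_\nu}\frac{r_\nu'(y)}{r_\nu(y)}
\;\in\;[\kappa_0/2,\,3\kappa_0].
\end{equation}
Distribute the remaining mass of $C$, which is at least $1-\kappa$,
according to a fixed continuous law far to the right.

Apply the fixed change of time $y\mapsto\{y-T(F_0)\}/V(F_0)$. By
\eqref{separation} it standardizes both error laws, and it gives
\[
p=\vt_1,\qquad m=\{\vt_2+(\vt_3-1)T(F_0)\}/V(F_0),\qquad s=\vt_3 .
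\]
Let $L$ exceed a constant depending on $\ell$ and $J$, let $\eta_0$ be
small, and place the remaining mass of $C$ beyond $\tau$ on the new
scale. Then both priors are concentrated on the subclass of $\cP_q$
described in the theorem. We continue to work on the original time
scale.

Let $\lambda(\cdot\,|\,x)$ be the true hazard of $Y$. For
$|y|\le1-2\sigma$, \eqref{taylor} and \eqref{orders} give
$|\lambda-\lambda^*|\lesssim\eta^K$. Elsewhere both hazards are
$O(\sigma^\ell)=O(n^{-2})$, and both vanish outside $[-2,2]$. The total
variation distance between two lifetime laws is at most the $L_1$
distance between their hazards. Replacing $\lambda$ by $\lambda^*$
therefore changes the law of the sample by
$O(n\eta^K+n^{-1})=o(1)$ in total variation. We make this replacement.
By \eqref{cens},
\begin{equation}\label{obs}
\begin{split}
R(y\,|\,x):=P(Z>y\,|\,X=x)&=R_0(y)\prod_{\nu:\,x\in D_\nu}r_\nu(y),\\
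P(Z\in dy,\,\delta=1\,|\,X=x)&=R(y\,|\,x)\lambda^*(y\,|\,x)\,dy,
\end{split}
\end{equation}
where $R_0$ is a fixed function and each $r_\nu$ is extended by
constants outside $[-1,1]$.

\smallskip
\emph{Step 3: comparison of the two mixtures.}
To \emph{reset} a class means to delete its terms $\chi\Delta_\nu$ from
\eqref{aux}, with the corresponding change in \eqref{cens}, and to draw
its pairs from $\mathsf W_0$ independently of everything else. This
preserves \eqref{obs} and the bounds in \eqref{cens}. Reset the classes
one at a time, in order of decreasing degree. After $M$ steps the law
of the sample no longer depends on $\iota$. We show that each step
changes this law by $O(\eta_0)$ in total variation.

Consider the step for a class of degree $k$. All classes of higher
degree have been reset, so no remaining $\Delta_{\nu'}$ or
$\alpha_{\nu'}$ depends on the pairs in this class. Condition on the
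covariates and on all pairs outside the class; their joint law is not
changed by the step. The groups of observations with covariates in the
different sets $D_\nu$ of the class are then independent. The other
observations are independent of these groups and are not affected.

Suppose that $D_\nu$ contains exactly $q$ covariates, say
$X_1,\dots,X_q$. By \eqref{obs}, the joint law of their responses and
censoring indicators is determined by the functions
\begin{equation}\label{moments}
E\Big[\prod_{i=1}^qR(t_i\,|\,X_i)\prod_{i\in A}
\lambda^*(t_i\,|\,X_i)\Big],\qquad A\subset\{1,\dots,q\},
\quad t\in[-1,1]^q,
\end{equation}
where the expectation is over $(z_\nu,r_\nu)$. By Lemma
\ref{lemInterp}, for every $i$,
\[
B_k\phi(t_i)^\top z_\nu+\chi(t_i)\Delta_\nu(t_i)
=B_k\phi(t_i)^\top\{z_\nu+\alpha_\nu(t)/B_k\}.
\]
Before the step, \eqref{moments} is thus the left side of \eqref{shift}
with $\alpha=\alpha_\nu/B_k$, for a polynomial $P$ of degree at most
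$q\ell$. After the step it is the right side of \eqref{shift} with the
same $P$. The law of the group is therefore exactly unchanged. The same
holds for smaller groups, by taking marginals.

For a group of size $N_\nu>q$, couple the two laws of $(z_\nu,r_\nu)$
so that $r_\nu$ is the same. The functions $R$ then coincide, while
$(\lambda^*)^{1/2}$ and $\lambda_C^{1/2}$ change by $O(\eta)$ on
$[-1,1]$ and not at all elsewhere. The squared Hellinger distance for
one observation is thus $O(\eta^2)$. Squared Hellinger distance is
jointly convex and is subadditive over products. For the whole step it
is therefore at most a constant times
\[
\eta^2\sum_\nu E\big[N_\nu\1[N_\nu>q]\big]
\le\eta^2\sum_\nu E\big[N_\nu(N_\nu-1)\cdots(N_\nu-q)\big]
\lesssim\eta^2h^{-d}(nh^d)^{q+1}=\eta_0^2 .
\]

For small $\eta_0$ the two original mixtures are consequently within
$1/2$ in total variation. Their error distributions are nonrandom and
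differ by a constant multiple of $\eta=\eta_0\rho_{n,q}$, by
\eqref{separation}. Le Cam's two--point inequality gives the theorem
for $\beta\le d/2$.

If $\beta>d/2$, take $\ell=4$, $\vt\equiv\vt^0$, all the mass of $C$
far to the right, and $w\in\{0,\eta_0n^{-1/2}\}$. The squared Hellinger
distance between the two samples is $O(\eta_0^2)$, and the same
inequality applies.
\end{proof}

\subsection{The upper bound}

As explained in Section \ref{estimates}, we may assume
$\beta\le\min(1,d/2)$. Then
\begin{equation}\label{bw}
nh^d\le1,\qquad n^{q+1}h^{qd}\asymp h^{-2\beta},\qquad
n^{-2\beta/(2\beta+d)}\lesssim h^\beta\asymp\rho_{n,q}.
\end{equation}
By \ref{AF}, \ref{Atheta} and \ref{AC}, the conditional hazard
$\lambda$ of $Y$ is bounded, vanishes for $|y|>\tau$, and
\begin{equation}\label{haz}
|\lambda(y\,|\,x)-\lambda(y\,|\,x')|\lesssim|x-x'|^\beta,\qquad
P(Z\ge\tau\,|\,X=x)\ge L^{-2}.
\end{equation}
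Given that $X$ lies in a cube, the subdensity of the uncensored
responses divided by the probability of being at risk is a weighted
average of $\lambda(y\,|\,x)$ over the cube. We call it the pooled
hazard. The censoring law affects only the weights.

\begin{lemma}\label{lemId}
For $F,H\in\cF$ and $\vt,\vt'$ in a fixed compact subset of
$(0,\infty)\times\R\times(0,\infty)$,
\[
\|F-H\|+|\vt-\vt'|\lesssim\|Q_{F,\vt}-Q_{H,\vt'}\| .
\]
\end{lemma}

\begin{proof}
Call the right side $e$. Letting $y\to\infty$ gives
$|\vt_1-\vt_1'|\le e$, so the distribution functions $Q_{F,\vt}/\vt_1$
and $Q_{H,\vt'}/\vt_1'$ differ by $O(e)$. They are supported in a fixed
bounded interval, so their quantile functions are bounded and differ by
$O(e)$ in $L_1$. Their values of $(T,V^2)$, which are $(\vt_2,\vt_3^2)$
and $(\vt_2',\vt_3'^2)$, thus differ by $O(e)$. The bound on $\|F-H\|$
follows because $F$ and $H$ are Lipschitz.
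\end{proof}

\begin{lemma}[{\sc the pilot estimators}]\label{lemPilot}
For each large cube $b$ and $x\in b$,
\[
E\big\{\|\check F_b-F\|+|\hat\vt_b-\theta(x)|\big\}^4
\lesssim n^{-4\beta/(2\beta+d)} .
\]
\end{lemma}

\begin{proof}
Let $n_b$ be the number of pilot observations in $b$. Let $e$ be the
larger of the uniform errors of their empirical distribution function
of $Z$ and their empirical subdistribution function of uncensored $Z$,
with $e=1$ if $n_b=0$. The Dvoretzky--Kiefer--Wolfowitz inequality
gives $Ee^4\lesssim E(1+n_b)^{-2}\lesssim n^{-4\beta/(2\beta+d)}$. If
$e\le L^{-2}/2$, integration by parts and \eqref{haz} show that
$\hat\Lambda_b$ is within $O(e)$ of the integrated pooled hazard on
$[-\tau,\tau]$. Hence
\[
\sup_{|y|\le\tau}\big|1-\exp\{-\hat\Lambda_b(y)\}-Q(y\,|\,x)\big|
\lesssim e+n^{-\beta/(2\beta+d)} .
\]
For larger $e$ this bound is trivial. By the minimizing property, the
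same bound holds for $\|Q_{\check F_b,\hat\vt_b}-Q_{F,\theta(x)}\|$.
Now apply Lemma \ref{lemId}.
\end{proof}

Let $P_*$ and $E_*$ be conditional on the first half of the sample and
on the small cube containing each remaining covariate. The selected
observations are independent under $P_*$, and those in $c$ have the law
of $(Z,\delta)$ given $X\in c$. Put
\[
R_c(t)=P_*(e_{ci}\ge t),\qquad \eta_c=|\hat\theta_c-\theta(x_c)|,
\qquad \bar\eta^2=N^{-1}\sum_c\eta_c^2 .
\]
On $I$ the function $R_c$ is monotone with values in $[L^{-2},1]$.
Write $\|\psi\|_v$ for the supremum norm plus the total variation of
$\psi$ on $I$. All the $\psi_i$ in \eqref{det} satisfy
$\|\psi_i\|_v\lesssim1$.

Let $\mathbb H$ be the Hilbert space of absolutely continuous $D$ on
$I$ with $D(-L)=0$ and finite norm $\|D'\|_{L_2}$. Let $\mathbb V$ be
the span of $D_1^F,\dots,D_q^F$. With $A_c=A_c^F$, define
\[
\langle G,D\rangle_c=\int_IR_c\,(A_cG)(A_cD)\,dt .
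\]
Because $A_cD=(1-\hp_cF)\{D/(1-\hp_cF)\}'$, the associated norms are
uniformly equivalent to the norm of $\mathbb H$. Let $\Pi$ and $\Pi_c$
be the orthogonal projections onto $\mathbb V$ for the inner product of
$\mathbb H$ and for $\langle\cdot,\cdot\rangle_c$, and put
$\gamma_c=\det[\langle D_i^F,D_j^F\rangle_c]_{i,j=1}^q$.

The functions $F$, $f$ and $tf(t)$ are linearly independent: evaluation
at $L$ eliminates $F$, and $f$ is positive on an interval. Their Gram
determinant in $\mathbb H$ is continuous on the compact set
$\cF\subset C^2(I)$, so it is bounded away from zero. Hence
$\gamma_c\asymp1$, and the coefficients of $\Pi G$ and $\Pi_cG$ in the
basis $(D_j^F)$ are $O(\|G'\|_{L_2})$. Define the symmetric form
\[
a(G,D)=\frac1N\sum_c\gamma_c\,\langle G-\Pi_cG,D\rangle_c .
\]

\begin{lemma}[{\sc mean of the determinant}]\label{lemMean}
Uniformly in $u\in I$ and $H,\tF\in\cF$, with $\Delta=F-\tF$ and
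$\omega=\|\Delta\|$,
\begin{align*}
E_*\bar U(u,H,F)&=O(h^\beta+\bar\eta^2),\\
E_*\bar U(u,F,\tF)&=a(G_u,\Delta)
+O\big(h^\beta+\bar\eta^2+\bar\eta\,\omega^{1/2}+\omega^{3/2}\big).
\end{align*}
\end{lemma}

\begin{proof}
Put $Q_c(t)=Q(\hat m_c+\hat s_ct\,|\,x_c)$ and
\[
\bar\mu_c(\psi,D)=\int_IR_c\,\psi\Big\{D'+\frac{Q_c'}{1-Q_c}D\Big\}dt .
\]
By \eqref{haz}, the pooled hazard of the residuals is
$Q_c'/(1-Q_c)+O(h^\beta)$. The rows in \eqref{det} are independent and
bounded, so
\begin{equation}\label{Edet}
E_*U_c=\det[\bar\mu_c(\psi_i,D_j)]+O(h^\beta).
\end{equation}
For $\|\psi\|_v\lesssim1$, and with $\|D\|$ taken over $I$, we have
\begin{equation}\label{facts}
\bar\mu_c(\psi,1-Q_c)=0,\quad |\bar\mu_c(\psi,D)|\lesssim\|D\|,\quad
\bar\mu_c(\psi,D)=\int_IR_c\psi A_cD\,dt+O(\eta_c\|D\|).
\end{equation}
The second statement follows by integration by parts. The third holds
because the hazard is Lipschitz in $\theta$.

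A Taylor expansion gives
$Q_c/\hp_c=F+\sum_{j=1}^qv_jD_j^F+O(\eta_c^2)$ on $I$, with
$|v_j|\lesssim\eta_c$. The known components contribute no term. Since
$\Delta''$ is bounded, Landau's inequality gives
$\|\Delta'\|\lesssim\omega^{1/2}$, and so
$\|D_j^F-D_j^{\tF}\|\lesssim\omega^{1/2}$. Therefore
\[
D_0-\sum_{j=1}^qv_jD_j^{\tF}
=\frac{1-Q_c}{\hp_c}+\Delta+O(\eta_c^2+\eta_c\omega^{1/2}).
\]
Perform the corresponding column operation in \eqref{Edet}. By
\eqref{facts}, column zero becomes
$\bar\mu_c(\psi_i,\Delta)+O(\eta_c^2+\eta_c\omega^{1/2})$. For $\tF=F$
this proves the first assertion.

Now let $H=F$. The entries $\bar\mu_c(\psi_i,\Delta)$ are $O(\omega)$.
Replacing $D_j^{\tF}$ by $D_j^F$ in the other columns and using the
last part of \eqref{facts} thus costs $O(\omega^{3/2}+\eta_c\omega)$.
We are left with the determinant of the inner products
$\langle\cdot,\cdot\rangle_c$ between $(G_u,D_1^F,\dots,D_q^F)$ and
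$(\Delta,D_1^F,\dots,D_q^F)$. By Schur's formula it equals
$\gamma_c\langle G_u-\Pi_cG_u,\Delta\rangle_c$. Average over $c$.
\end{proof}

\begin{lemma}[{\sc stability}]\label{lemStab}
In the notation of Lemma \ref{lemMean},
$\omega\lesssim\sup_{u\in I}|a(G_u,\Delta)|+\omega^2$.
\end{lemma}

\begin{proof}
Write $\Omega$ for the supremum. The form $a$ is bounded, vanishes when
either argument is in $\mathbb V$, and satisfies
$a(G,G)\gtrsim\|(G-\Pi G)'\|_{L_2}^2$. Fix $t\in I$ and put
$k=(G_t-\Pi G_t)'$. Then $\|k\|_v\lesssim1$ and
$\int_IkD'=(D-\Pi D)(t)$ for $D\in\mathbb H$. The Riesz theorem on
$\mathbb V^\perp$ gives a $G$ with $\|G'\|_{L_2}\lesssim1$ and
\begin{equation}\label{riesz}
a(G,D)=(D-\Pi D)(t),\qquad D\in\mathbb H .
\end{equation}
Put $w_c=A_c(G-\Pi_cG)$ and $\lambda_c=\hp_cf/(1-\hp_cF)$. By Fubini's
theorem, \eqref{riesz} says that
\[
\frac1N\sum_c\gamma_c\Big\{R_c(u)w_c(u)
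+\int_u^LR_cw_c\lambda_c\Big\}=k(u)\qquad\text{for almost all }u .
\]
Both the integral and $w_c-G'=\lambda_cG-A_c\Pi_cG$ have bounded norm
$\|\cdot\|_v$. The coefficient of $G'$ is $N^{-1}\sum_c\gamma_cR_c$,
which is monotone and bounded above and below. So $G'$ has a version
with $\|G'\|_v\lesssim1$. Consequently $G$ is a mixture of the $G_u$
with respect to a signed measure of bounded total variation, and
\eqref{riesz} gives $\|\Delta-\Pi\Delta\|\lesssim\Omega$.

Write $\Pi\Delta=v_1F+(v_2+v_3t)f$. Integration by parts shows that
$\int_I\Delta'(D_j^F)'=O(\omega)$, so $|v_j|\lesssim\omega$. We may
assume that $\omega$ is smaller than any given constant, since
otherwise $\omega\lesssim\omega^2$. A Taylor expansion then gives
\[
\tF(t)=F(t)-\Pi\Delta(t)+O(\Omega)
=(1-v_1)F\big((1-v_3)t-v_2\big)+O(\Omega+\omega^2).
\]
This holds uniformly on $\R$, because $F$ and $\tF$ are constant on
each side of $I$. Lemma \ref{lemId} completes the proof.
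\end{proof}

\begin{proof}[{\sc Proof of Theorem \ref{thmUpper}}]
Let $W=\sup_{u,H,\tF}|\bar U-E_*\bar U|$. For every realization of the
data, $U_c$ is bounded, is Lipschitz in $(H,\tF)$ for the norm of
$C^2(I)$, and has bounded variation in $u$, all with uniform constants.
The second derivatives of the members of $\cF$ form a bounded Lipschitz
class. Hence $\cF^2$ has an $\epsilon$--net of size
$\exp\{O(1/\epsilon)\}$ in that norm (van der Vaart and Wellner, 1996,
Theorem 2.7.1). For fixed $(H,\tF)$, let $v(u)$ be the average over $c$
of the variation of $U_c$ on $[-L,u]$. Then $v$ is bounded and
$N^{-1}\sum_c|U_c(u)-U_c(u')|^2\lesssim|v(u)-v(u')|$. So
$O(\epsilon^{-2})$ values of $u$ suffice for each point of the net.

The whole family therefore has entropy $O(1/\epsilon)$ in the empirical
$L_2$ norm. By symmetrization and Dudley's bound (van der Vaart and
Wellner, 1996, Section 2.3 and Corollary 2.2.8), $N^{1/2}E_*W$ is
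bounded by a constant times one plus the integral of the square root of
this entropy over a bounded interval. Thus $E_*W\lesssim N^{-1/2}$.

By \ref{AX} and \eqref{bw},
$EN\gtrsim h^{-d}(nh^d)^{q+1}\asymp h^{-2\beta}$. Increasing functions
of different multinomial counts are nonpositively correlated (Joag-Dev
and Proschan, 1983), so $\mathrm{Var}(N)\le EN$. Chebyshev's
inequality, Lemma \ref{lemPilot} and \eqref{bw} show that the event
\[
\mathcal E=\{N\ge EN/2,\ \|\check F-F\|\le1/\log n\}
\]
has probability $1-O(h^\beta)$.

On $\mathcal E$ the true $F$ is a candidate in the definition of
$\hat F$. By Lemma \ref{lemMean},
$S(\hat F)\le S(F)\lesssim W+h^\beta+\bar\eta^2$. With
$\omega=\|\hat F-F\|$, Lemmas \ref{lemMean} and \ref{lemStab} now give
\[
\omega\lesssim W+h^\beta+\bar\eta^2+\bar\eta\,\omega^{1/2}
+\omega^{3/2}.
\]
Since $\omega\le2/\log n$, the last term can be absorbed on the left.
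Young's inequality deals with the preceding one, and so
$\omega\lesssim W+h^\beta+\bar\eta^2$ on $\mathcal E$. The set of
retained cubes is independent of the pilot estimators. Hence Lemma
\ref{lemPilot} and \eqref{bw} give
$E[\bar\eta^2\1_{\mathcal E}]\lesssim h^\beta$. Also
$E[W\1_{\mathcal E}]\lesssim(EN)^{-1/2}\lesssim h^\beta$. As
$\omega\le1$ always, $E\omega\lesssim h^\beta\asymp\rho_{n,q}$.
\end{proof}

\end{document}
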